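# Distillation-based Collaborative Learning without Kernel Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation-based collaborative learning is meant for parties whose models differ, yet its known minimax guarantees require every party to use the same kernel. We remove this requirement. We first prove that the standard algorithm, FedMD, cannot do without it: for any two continuously differentiable, strictly positive definite kernels that are not proportional, there is a data distribution on which FedMD diverges and no stopping rule helps. We then give an algorithm that exchanges only predictions on public inputs and leaves the local kernels unchanged. With polynomially many public inputs, every party attains the centralized minimax rate of the *best* kernel in the collaboration, for any number of parties and any split of the data. A lower bound shows that the dependence on both sample sizes is optimal, up to logarithms in the public-sample term, when the number of distinct kernels is fixed. The best model determines how many labels are needed, and the worst model determines how many public inputs are needed.

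## 1 Introduction

In distillation-based collaborative learning (DCL), parties communicate through their predictions on unlabeled public inputs [9, 10]. Predictions can be averaged even when parameters cannot, so each party may choose its own model.

The statistical theory has not covered this freedom. Park, Hong and Hwang [12] prove that DCL-KR, a kernel version of FedMD [9], is nearly minimax optimal for arbitrarily many parties with heterogeneous data, provided that all parties share one kernel. They argue informally that this condition is essential. For neural networks, they therefore add a stage in which the parties upload Gram matrices and retrain their features to increase centered kernel alignment (CKA) with a common kernel.

This leaves two questions. Does FedMD need equal kernels, or is approximate alignment enough? Can another algorithm be optimal when both the models and the data are heterogeneous? We answer both.

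1. **FedMD needs exact matching** (Theorem 3.5). Every non-proportional pair of $C^1$ strictly positive definite kernels makes it diverge on some distribution with at most three atoms. It is also inconsistent on problems where each kernel satisfies all assumptions of [12] and their CKA is arbitrarily close to one.
2. **Collaboration needs no matching** (Theorem 3.6). Our algorithm, DCL with Heterogeneous Kernels (DCL-HK), gives every party the rate of the best kernel, with no logarithmic loss, plus a term that vanishes as the public sample grows. We assume no relation between the kernels. The best kernel can be found by validation (Proposition 3.9).
3. **The resulting rate is optimal** (Theorem 3.8). Suppose that kernel $\ell$ has regularity $r_\ell$, and capacity and embedding exponent $s_\ell$. For a fixed number of kernels, the minimax error with $n$ labels and $n_0$ public inputs is, up to logarithms in the second term,
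$$n^{-\max_\ell \frac{r_\ell}{2r_\ell+s_\ell}}+n_0^{-\min_\ell \frac{r_\ell}{s_\ell}}.$$

## 2 Related Work

**Decentralized learning with a common kernel.** Su, Xu and Yang [17] analyze nonparametric FedAvg on heterogeneous data. Park, Hong and Hwang treat distillation for homogeneous [11] and heterogeneous [12] data. These analyses follow an iteration inside a single Hilbert space. Dubey and Huo [4] obtain sharp bandwidth rates for distillation with a common parametric family and homogeneous data.

**Distillation between different models.** Afonin and Karimireddy [1] study two parties with different kernels who exchange models. They show that alternating distillation degenerates and propose an infinite ensemble, without statistical rates. Taya et al. [18] formulate distillation as consensus in function space. Fang et al. [5] prove convergence of gossip distillation under conditioning and alignment hypotheses, to a neighborhood whose size includes a data heterogeneity term. We know of no earlier minimax guarantee for prediction exchange with both kinds of heterogeneity.

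| Method | Different models | Non-i.i.d. data | Guarantee |
|---|---|---|---|
| IED [11] | | ✓ | weaker form of minimax optimality |
| DCL-KR [12] | | ✓ | minimax up to $\log n$ |
| Ensembled distillation [1] | ✓ | ✓ | limit on the training inputs |
| Gossip distillation [5] | ✓ | ✓ | neighborhood of stationarity |
| DCL-HK | ✓ | ✓ | minimax rate of the best kernel |

**Tools.** Penalizing disagreement on unlabeled inputs is the idea of co-regularization [15]. Preconditioning by the covariance of Nyström centers is used to accelerate a single kernel machine in FALKON [14]; we use it to make different kernels compatible. Truncation is a known route to lower bounds on empirical quadratic forms [13]. Matrices whose columns come from different kernels arise in radial basis interpolation [2], where singular examples of order three are known [8]. Lemma A.1 shows that negative determinants occur for every non-proportional $C^1$ pair.

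## 3 DCL-HK: A Nonparametric Theory for Heterogeneous Models

### 3.1 Preliminaries

The private data $(x_j,y_j)_{j\le n}$ are i.i.d., with $x_j\sim\rho$ and $y_j=f^*(x_j)+\xi_j$. They are split into datasets $D_1,\dots,D_m$ of sizes $n_i$, with inputs $X_i$. Let $X$ denote all private inputs. The public inputs $Z=(z_1,\dots,z_{n_0})$ are i.i.d. from $\nu$ and independent of the private data. As in [12], we assume $\rho\le B\nu$. We also write $\rho\ge b\nu$, where $b=0$ is allowed.

A split is **input-driven** if, given $X$, $Z$ and the split, the $\xi_j$ are independent, centered, and of variance at most $\sigma^2$. This includes every rule that assigns data by looking at the inputs, however adversarially. Corollary 3.7 treats splits that also use the labels.

Party $i$ uses the kernel $k_{\ell(i)}$ from a list $k_1,\dots,k_L$, and $m_\ell\ge1$ parties use $k_\ell$. One may always take $L=m$. In addition, one participant holds a **reference kernel** $k_0$. It can be the best of the local kernels, or a kernel held by the server.

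All kernels are measurable, satisfy $k_\ell(x,x)\le1$, and have separable reproducing kernel Hilbert spaces $(\mathbb H_\ell,\|\cdot\|_\ell)$. For a probability measure $\pi$, let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm and let
$$T_{\ell,\pi}f=\int f(x)k_\ell(\cdot,x)\,d\pi(x).$$
Subscripts $X$, $X_i$ and $Z$ denote empirical measures. We write $Sf=(f(z_j))_{j\le n_0}$ and give $\mathbb R^{n_0}$ the inner product $n_0^{-1}\sum_j u_jv_j$, so that $\|Sf\|=\|f\|_Z$. Ridge distillation into $\mathbb H_\ell$ is the linear map
$$\mathcal R_\ell u=\operatorname*{argmin}_{f\in\mathbb H_\ell}\ \|Sf-u\|^2+\tau_\ell\|f\|_\ell^2 .$$

### 3.2 DCL-HK Algorithm

**Algorithm 1.** The hyperparameters are $a,\lambda,\tau_1,\dots,\tau_L$ and $T$. Put
$$\theta=\frac1{aL},\qquad \tau_0=\theta\lambda,\qquad \gamma=\frac1{2+n_0/n},\qquad u_0=0 .$$
For $t=0,\dots,T-1$:

1. Party $i$, with $\ell=\ell(i)$, distills the consensus: $f_{i,t}=\mathcal R_\ell u_t$.
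2. It takes one preconditioned step and uploads $Sf'_{i,t}$, where
$$f'_{i,t}=f_{i,t}-\frac{m_\ell}{an}(T_{\ell,Z}+\tau_\ell)^{-1}\sum_{(x,y)\in D_i}(f_{i,t}(x)-y)\,k_\ell(\cdot,x).$$
3. The server forms $v_t=(1-\gamma)u_t+\gamma\sum_i Sf'_{i,t}/(Lm_{\ell(i)})$.
4. The holder of $k_0$ distills $v_t$ and broadcasts $u_{t+1}=Sg_{t+1}$, where
$$g_{t+1}=\operatorname*{argmin}_{g\in\mathbb H_0}\ \|Sg-v_t\|^2+\gamma\tau_0\|g\|_0^2 .$$

A party with kernel $k_\ell$ outputs $\hat f_\ell$, the function $\mathcal R_\ell u_T$ clipped to $[-R,R]$. Here $R$ is the constant in Assumption 3.2 below.

Every message is one vector of predictions on $Z$. Each party computes only with its own Gram matrix on $X_i\cup Z$, and no Gram matrix is transmitted.

### 3.3 Theoretical Results

**Assumption 3.1.** $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\sigma^2$.

**Assumption 3.2.** For some $r\in[\frac12,1]$, $s\in(0,1)$ and $C_s\ge1$,
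$$f^*=T_{0,\rho}^{\,r-1/2}g^*\ \text{ with }\|g^*\|_0\le R,\qquad \operatorname{tr}\big(T_{0,\nu}(T_{0,\nu}+\tau)^{-1}\big)\le C_s\tau^{-s}\ \text{ for }\tau>0.$$

**Assumption 3.3.** For $1\le\ell\le L$ there is $r_\ell\in(0,1]$ such that, for $\tau\in(0,1]$,
$$\beta_\ell(\tau):=\inf_{p\in\mathbb H_\ell}\Big\{\|f^*-p\|_\nu+\tau\|(T_{\ell,\rho}+\tau)^{-1/2}p\|_\ell\Big\}\le R\tau^{r_\ell}.$$

**Assumption 3.4.** For some $A\ge1$ and $\alpha_\ell\in(0,1]$, we have $\|f\|_\infty\le A\|f\|_\ell^{\alpha_\ell}\|f\|_\rho^{1-\alpha_\ell}$ for all $f\in\mathbb H_\ell$ and $0\le\ell\le L$.

- Assumption 3.2 consists of the usual source and capacity conditions, with minimax rate $n^{-r/(2r+s)}$ [3]. It concerns only the reference kernel, and it implies $\|f^*\|_\infty\le\|f^*\|_0\le R$. We measure capacity under $\nu$, which is equivalent to measuring it under $\rho$ when $b>0$.
- Assumption 3.3 says that each local model approximates $f^*$ at some polynomial rate. A source condition with exponent $r_\ell\in[\frac12,1]$ implies it, by taking $p=f^*$. Smaller exponents allow $f^*\notin\mathbb H_\ell$.
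- Assumption 3.4 always holds with $A=\alpha_\ell=1$. Smaller exponents [16, 6] reduce the number of public inputs needed.

We begin with FedMD. Consider DCL-KR [12] with two parties using their own kernels and starting from $f_{i,0}=0$. In each round, party $i$ takes $E$ gradient steps of size $\eta_i\in(0,1)$ on its empirical risk in $\mathbb H_i$. The server averages the predictions on $Z$ with weights $n_i/n$. Then $f_{i,t+1}$ is the minimum-norm interpolant of this average in $\mathbb H_i$.

If the kernels are proportional, rescaling the step sizes recovers the common-kernel algorithm. Otherwise the algorithm can fail.

**Theorem 3.5.** *Let the input space be the closure of a bounded connected open set $\Omega\subset\mathbb R^d$. Let $k_1,k_2$ be continuous, strictly positive definite, $C^1$ on $\Omega\times\Omega$, and not proportional.*

*(a) There are at most three points, each assigned to one party, with the following property. Let $\rho$ be uniform on them, let the labels be noiseless, and suppose that each point occurs in $X$ and in $Z$. For all $E,\eta_1,\eta_2$, there are $q>1$ and a target with values in $\{0,1\}$ on these points such that*
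$$\|f_{i,t}-f^*\|_\rho\ge q^t/3\qquad(t\ge0,\ i=1,2).$$

*(b) Suppose also that $\mathbb H_1=\mathbb H_2$ as sets, and fix $E,\eta_1,\eta_2$. There are a distribution $\rho$ with positive continuous density, an input-driven split, and $f^*\in\mathbb H_1$ such that, under Assumption 3.1 and for any $\nu$ of full support,*
$$\liminf_{n,n_0\to\infty}\ \inf_{t\ge0}\|f_{i,t}-f^*\|_\rho>0\quad\text{almost surely}\qquad(i=1,2).$$

For example, take two Matérn-$3/2$ kernels on $[0,1]$ with length scales $1$ and $1+\epsilon$, uniform $\nu$, and Gaussian noise. In (b), each kernel satisfies every assumption of [12], with $r=\frac12$ and $s=\frac14$. Their CKA under $\nu$ tends to one as $\epsilon\to0$. Nevertheless, for each $\epsilon>0$ there is such a problem on which FedMD is inconsistent.

Our main result shows that DCL-HK has no such obstruction. Put
$$r_0=r,\qquad \omega=\min_{0\le\ell\le L}\frac{r_\ell}{\alpha_\ell},\qquad \Gamma=\log(Lnn_0).$$

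**Theorem 3.6.** *Under Assumptions 3.1–3.4, for all $n\ge3$ and $n_0\ge1$ there are hyperparameters such that, for every input-driven split and every $\ell\in\{1,\dots,L\}$,*
$$\big(\mathbb E\|\hat f_\ell-f^*\|_\rho^2\big)^{1/2}\le C\,n^{-\frac r{2r+s}}+C(L\Gamma)^c\,n_0^{-\omega}.$$
*The number of rounds satisfies*
$$T\le C(L\Gamma)^c\,(1+n_0/n)\min\{b^{-1},n^{\frac1{2r+s}}\}.$$
*Here $c$ depends only on $s,\omega$, and $C$ only on $s,\omega,A,B,C_s,R,\sigma$. Neither depends on $m$, $L$, $n$, $n_0$ or the split.*

As an example, let $\rho=\nu$ be uniform on $[0,1]^d$ and let $L$ be fixed. Suppose that $f^*$ has Sobolev smoothness $p>d/2$ and depends on one coordinate. One party uses the Sobolev kernel of that coordinate. The others use order-$p$ Sobolev kernels on the cube, whose unit balls have minimax rate $n^{-p/(2p+d)}$ even with pooled data. Here $\omega=p/d$. Thus every party attains $n^{-p/(2p+1)}$ in polylogarithmically many rounds, using $n^{d/(2p+1)}\operatorname{polylog}n=o(n)$ public inputs.

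For a single kernel and $\alpha_\ell=1$, the theorem needs $n^{1/(2r+s)}\operatorname{polylog}n$ public inputs, as does [12]. It removes the factor $\log n$ from the error. When $b>0$, it also reduces the number of rounds from order $n^{1/(2r+s)}$ to $\operatorname{polylog}n$.

With more public inputs, the restrictions on the local kernels and the split can be weakened further.

**Corollary 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold and that $f^*$ lies in the $L^2(\nu)$-closure of each $\mathbb H_\ell$. For every $n$ and all sufficiently large $n_0$, DCL-HK with suitable hyperparameters has error at most $Cn^{-r/(2r+s)}$ at every party. This holds for every split, including splits that depend on the labels. Under Assumption 3.3, a value of $n_0$ polynomial in $n$ and $L$ suffices.*

For the lower bound, fix $r_\ell\in[\frac12,1]$ and $s_\ell\in(0,1)$ for $1\le\ell\le L$, and let $R,\sigma>0$. Let $\mathcal P$ be the class of problems (input spaces, kernels, distributions and input-driven splits) such that $\nu=\rho$, Assumption 3.1 holds, and each $k_\ell$ satisfies Assumption 3.2 with $(r_\ell,s_\ell)$ and Assumption 3.4 with $\alpha_\ell=s_\ell$.

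A procedure **keeps the local models** if the final prediction of party $i$ depends on the test input $x$ only through the values $k_{\ell(i)}(x,x')$ for $x'\in\{x\}\cup X_i\cup Z$. Communication during training is unrestricted. Both DCL-KR and DCL-HK keep the local models.

**Theorem 3.8.** *Let $m\ge2$. There is $c'>0$, independent of $n$ and $n_0$, such that the outputs $f_1,\dots,f_m$ of any procedure that keeps the local models satisfy*
$$\sup_{\mathcal P}\max_i\big(\mathbb E\|f_i-f^*\|_\rho^2\big)^{1/2}\ge c'\Big(n^{-\max_\ell\frac{r_\ell}{2r_\ell+s_\ell}}+n_0^{-\min_\ell\frac{r_\ell}{s_\ell}}\Big).$$

Theorem 3.6 matches this bound, up to the factor $(L\Gamma)^c$ in the second term, when $k_0$ is the local kernel with the largest $r_\ell/s_\ell$.

That kernel need not be known in advance. For a tuple $\mathbf f=(f_1,\dots,f_L)$, define
$$\operatorname{sp}\mathbf f=\max_\ell f_\ell-\min_\ell f_\ell,\qquad \operatorname{Err}(\mathbf f)=\big\|\max_\ell|f_\ell-f^*|\big\|_\rho^2+\|\operatorname{sp}\mathbf f\|_\nu^2 .$$
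We prove the upper bounds above for the larger quantity $(\mathbb E\operatorname{Err})^{1/2}$.

**Proposition 3.9.** *Fix $J$ candidate tuples bounded by $R$. Take $n$ fresh public inputs $Z'$ and $n$ fresh private data points, with an input-driven split and conditionally $\sigma$-sub-Gaussian noise. Let $\ell_j$ be the kernel index of the owner of point $j$. The candidate $\hat{\mathbf f}$ that minimizes*
$$\frac1n\sum_j(f_{\ell_j}(x_j)-y_j)^2+\|\operatorname{sp}\mathbf f\|_{Z'}^2$$
*satisfies $\mathbb E\operatorname{Err}(\hat{\mathbf f})\le C\min_{\mathbf f}\operatorname{Err}(\mathbf f)+C\log(2J)/n$.*

One can therefore try each local kernel as $k_0$, with dyadic values of $a$, $\lambda$ and a common $\tau_\ell$. This gives $J=O(L\Gamma^3)$ candidates. Selecting among them yields the bound of Theorem 3.6 for $\alpha_\ell=1$ and the best reference kernel, plus $C\sqrt{\log(2J)/n}$, without knowledge of any exponent.

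#### 3.3.1 Proof Sketch of Theorem 3.6 and Comments

FedMD propagates each residual through its owner's kernel. The resulting matrix is not symmetric and can have a negative eigenvalue. In DCL-HK, the uploaded correction passes through the adjoint of the party's own distillation map. The algorithm is therefore proximal gradient descent on one convex objective (Appendix A.3.1).

The main difficulty is that each local model is tested only at its owner's inputs, and the split is adversarial. We show that the distillation loss controls the total disagreement between the models, both in operator norm and in trace (A.3.2). The trace bound permits a truncation argument, which bounds the curvature of the objective from below for all splits simultaneously (A.3.3). The approximation errors of the parties then add, but the variance is that of the reference kernel alone (A.3.4). Public inputs reduce the former without increasing the latter.

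## 4 Conclusions

Equality of kernels is a requirement of FedMD, but other distillation-based algorithms can avoid it. With a preconditioned local step and one reference model, parties can keep unrelated kernels and all learn at the rate of the best one. A weak model costs additional unlabeled data and does not change the rate in the number of labels. Limitations are discussed in Appendix B.

## Appendix A: Details on Section 3

### A.1 Basic Notions

Let $S_\ell$ be the restriction of $S$ to $\mathbb H_\ell$. Then $T_{\ell,Z}=S_\ell^*S_\ell$ and $\mathcal R_\ell=(T_{\ell,Z}+\tau_\ell)^{-1}S_\ell^*$. Put
$$M_\ell=I-S\mathcal R_\ell=\tau_\ell(S_\ell S_\ell^*+\tau_\ell)^{-1},\qquad M=\sum_{\ell=1}^LM_\ell .$$
We have $0\preceq M_\ell\preceq I$. For $f=\mathcal R_\ell v$ and $p\in\mathbb H_\ell$, the normal equations give
$$\|Sf-v\|^2+\tau_\ell\|f\|_\ell^2=\langle v,M_\ell v\rangle,\qquad \|f\|_Z^2+\tau_\ell\|f\|_\ell^2\le\|v\|^2,\qquad \langle Sp,M_\ell v\rangle=\tau_\ell\langle p,f\rangle_\ell. \tag{1}$$
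Sums over $\ell$ run from $1$ to $L$. We write $\ell_j$ for the kernel index of the owner of $(x_j,y_j)$.

### A.2 Proof of Theorem 3.5

**Lemma A.1.** *Under the hypotheses of Theorem 3.5, there are $N\le3$ distinct points $p_1,\dots,p_N\in\Omega$ and indices $i_1,\dots,i_N\in\{1,2\}$ such that $K=[k_{i_l}(p_j,p_l)]_{j,l\le N}$ has negative determinant.*

*Proof.* Suppose that all such determinants are nonnegative. They vanish when two points coincide, because two rows are then equal. Let $\partial$ be the derivative in the first argument along a direction $v$.

Take the points $x,\ x+\epsilon v$ with indices $1,2$. The determinant is minimal at $\epsilon=0$, so its derivative there vanishes. Subtracting the first row from the second and dividing by $\epsilon$ gives
$$k_1(x,x)\,\partial k_2(x,x)=k_2(x,x)\,\partial k_1(x,x).$$
By symmetry, the derivative of $x\mapsto k_i(x,x)$ along $v$ is $2\partial k_i(x,x)$. Hence $k_1(x,x)/k_2(x,x)$ is constant on $\Omega$.

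Rescale $k_2$ to make this constant one, and divide both kernels by $\sqrt{k_1(x,x)k_1(y,y)}$. These operations preserve the signs of all determinants. Now $k_i(x,x)=1$ and $\partial k_i(x,x)=0$.

Add a third point $y$ with index $i$. The same differentiation gives
$$0=\det\begin{pmatrix}1&1&k_i(x,y)\\0&0&\partial k_i(x,y)\\k_1(y,x)&k_2(y,x)&1\end{pmatrix}=(k_1-k_2)(x,y)\,\partial k_i(x,y).$$
Subtracting the identities for $i=1,2$ shows that $(k_1-k_2)^2(\cdot,y)$ has zero gradient. It vanishes at $y$, and hence on all of $\Omega$. The original kernels are therefore proportional, a contradiction. ∎

**Proof of (a).** Assign $p_l$ to party $i_l$. Both parties receive a point, since otherwise $K$ would be a Gram matrix. The points belong to $Z$, so the two distilled models agree on them. Let $e_t\in\mathbb R^N$ be their common error vector.

Let $K_i$ be the Gram matrix of $k_i$ on party $i$'s points, and let $W_i$ be the diagonal matrix of their relative frequencies in $D_i$. Summing the $E$ gradient steps and averaging gives $e_{t+1}=(I-KP)e_t$. Here $P$ is block diagonal, with positive definite blocks
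$$P_i=\frac{n_i}n\,\eta_iW_i^{1/2}\sum_{j<E}\big(I-\eta_iW_i^{1/2}K_iW_i^{1/2}\big)^jW_i^{1/2}.$$
Since $\det(KP)<0$, the matrix $KP$ has a negative real eigenvalue. Thus $I-KP$ has an eigenvalue $q>1$ with a real unit left eigenvector $v$.

Let $f^*$ be the indicator of a point $p_l$ with $|v_l|\ge N^{-1/2}$. Then $|v^\top e_t|\ge q^tN^{-1/2}$, and so $\|f_{i,t}-f^*\|_\rho\ge q^t/N$. ∎

**Proof of (b).** By the closed graph theorem, the two norms on the common space $\mathbb H$ are equivalent. For probability measures $\rho_1,\rho_2$, define
$$\mathcal C_i=I-(I-\eta_iT_{i,\rho_i})^E,\qquad G=I-\tfrac12(\mathcal C_1+\mathcal C_2).$$
The operators $\mathcal C_i$ are compact.

First let $\rho_i$ be uniform on party $i$'s points from (a). Then $I-G$ factors through evaluation at those points, and reversing the two factors gives a matrix $KP$ as above. Hence $G$ has an eigenvalue larger than one.

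The map $\rho_i\mapsto T_{i,\rho_i}$ is continuous from the weak topology to the operator norm, because $x\mapsto k_i(\cdot,x)\otimes k_i(\cdot,x)$ is continuous on a compact set. Isolated eigenvalues persist under small perturbations [7]. We can therefore choose $\rho_1,\rho_2$ with positive continuous densities so that $G$ has an eigenvalue of modulus larger than one.

The spectrum of $G$ accumulates only at $1$. Choose $1<q_-<q_+$ so that $G$ has spectrum in $|z|>q_+$ and none in $q_-\le|z|\le q_+$. Let $\Pi\ne0$ be the finite-rank Riesz projection for the outer part, and choose $f^*$ with $\Pi f^*\ne0$.

Each data point chooses its party $i$ by a fair coin and draws its input from $\rho_i$. Its label follows a conditional law given the input that does not depend on $i$. This is an input-driven split with $\rho=(\rho_1+\rho_2)/2$.

Let $P_{i,Z}$ be the orthogonal projection of $\mathbb H_i$ onto the span of $\{k_i(\cdot,z):z\in Z\}$. Let $\hat{\mathcal C}_i=I-(I-\eta_iT_{i,X_i})^E$. The function $P_{i,Z}h$ depends only on $Sh$ and agrees with $h$ on $Z$. Consequently $f_{i,t}=P_{i,Z}(f^*+e_t)$, where $e_0=-f^*$ and $e_{t+1}=\hat Ge_t+\hat c$, with
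$$\hat G=I-\sum_i\frac{n_i}n\hat{\mathcal C}_iP_{i,Z},$$
$$\hat c=\sum_i\Big[\frac{n_i}n\hat{\mathcal C}_i(I-P_{i,Z})f^*+\frac{\eta_i}n\sum_{l<E}(I-\eta_iT_{i,X_i})^l\sum_{j:\,\ell_j=i}\xi_jk_i(\cdot,x_j)\Big].$$

Almost surely $Z$ becomes dense, so $P_{i,Z}\to I$ strongly. By compactness and the strong law of large numbers, $\hat G\to G$ in norm and $\hat c\to0$. Likewise $I-P_{i,Z}\to0$ in norm as a map from $\mathbb H$ to $L^2(\rho)$.

The corresponding Riesz projections $\hat\Pi$ of $\hat G$ converge to $\Pi$. Integrating the resolvent over $|z|=q_\pm$ gives, for all large $n,n_0$ and all $t$,
$$\|\hat G^t(I-\hat\Pi)\|\le Cq_-^t,\qquad \|\hat G^{-t}\hat\Pi\|\le Cq_+^{-t},$$
where the inverse is taken on the range of $\hat\Pi$. Therefore
$$\hat G^{-t}\hat\Pi e_t=-\hat\Pi f^*+\sum_{j=1}^t\hat G^{-j}\hat\Pi\hat c\ \longrightarrow\ -\Pi f^*$$
uniformly in $t$. It follows that $\|\hat\Pi e_t\|\ge cq_+^t$ and $\|(I-\hat\Pi)e_t\|\le Cq_-^t$.

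On the finite-dimensional range of $\Pi$, $\|\cdot\|_\rho$ is a norm. Hence eventually $\|P_{i,Z}h\|_\rho\ge c\|h\|$ on the range of $\hat\Pi$. We obtain
$$\|f_{i,t}-f^*\|_\rho\ge cq_+^t-Cq_-^t,$$
with positive constants independent of $t,n,n_0$. This exceeds one for all $t\ge t_0$, for some fixed $t_0$. For each $t<t_0$, the error converges to $-G^tf^*$, which is nonzero because $G^t\Pi f^*\ne0$. ∎

### A.3 Proof of Theorem 3.6

We prove a more general bound. Put
$$\Lambda=\max_{0\le\ell\le L}A^2\theta^{\alpha_\ell-1}\tau_\ell^{-\alpha_\ell},\qquad V=a^{s-1}L^s\lambda^{-s},\qquad \eta=\gamma\theta,\qquad \mu=\max\{\lambda,b/8\}.$$

**Theorem A.2.** *Under Assumptions 3.1, 3.2 and 3.4, there are $C_0,C$, depending only on $B,C_s,R,\sigma$, with the following property. Let $n\ge3$, $a\ge96B$ and $\lambda,\tau_1,\dots,\tau_L\in(0,1]$. If*
$$n_0\ge C_0\Lambda\Gamma,\qquad n\lambda\ge C_0(1+V)\log n,\qquad T\ge1+\frac{\log(Ln)}{\eta\mu}, \tag{2}$$
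*then, for every input-driven split,*
$$\mathbb E\operatorname{Err}(\hat f_1,\dots,\hat f_L)\le C\Big[\lambda^{2r}+\frac{\lambda^{-s}}n+\frac Vn+\Big(a\sum_\ell\beta_\ell(\tau_\ell)\Big)^2\Big].$$
*For an arbitrary split, the same bound holds with $V$ in place of $V/n$.*

#### A.3.1 Recurrence Relation of DCL-HK

Define a positive semidefinite operator $Q$ on $\mathbb R^{n_0}$ and a vector $\bar y$ by
$$\langle v,Qv\rangle=\frac1n\sum_j(\mathcal R_{\ell_j}v)(x_j)^2,\qquad \langle\bar y,v\rangle=\frac1n\sum_jy_j(\mathcal R_{\ell_j}v)(x_j).$$
Put $F=Q+aM$. Since $\mathcal R_\ell^*=S_\ell(T_{\ell,Z}+\tau_\ell)^{-1}$, Algorithm 1 reads
$$v_t=u_t-\eta(Fu_t-\bar y),\qquad S_0^*(Sg_{t+1}-v_t)+\eta\lambda g_{t+1}=0. \tag{3}$$
Let $\hat g$ minimize over $\mathbb H_0$ the objective
$$\mathcal J(g)=\frac1n\sum_j\big((\mathcal R_{\ell_j}Sg)(x_j)-y_j\big)^2+a\langle Sg,MSg\rangle+\lambda\|g\|_0^2 .$$
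Its normal equation is $S_0^*(FS\hat g-\bar y)+\lambda\hat g=0$, so $\hat g$ is a fixed point of (3).

We compare two Hilbert norms on $\mathbb H_0$:
$$\|g\|_{\mathcal J}^2=\langle Sg,FSg\rangle+\lambda\|g\|_0^2,\qquad \|g\|_*^2=\|g\|_\rho^2+a\langle Sg,MSg\rangle+\lambda\|g\|_0^2 .$$
The second depends on $Z$, but not on the private data or the split. In its inner product, let $\phi(x)$ represent the functional $g\mapsto g(x)$, and let $\psi_\ell(x)$ represent $g\mapsto(\mathcal R_\ell Sg-g)(x)$. Put $w(x)=\sum_\ell\|\psi_\ell(x)\|_*^2$. Since $T_{0,\rho}\preceq BT_{0,\nu}$,
$$\|\phi(x)\|_*^2\le\frac1\lambda,\qquad \int\|\phi\|_*^2\,d\rho\le\operatorname{tr}\big(T_{0,\rho}(T_{0,\rho}+\lambda)^{-1}\big)\le BC_s\lambda^{-s}. \tag{4}$$

#### A.3.2 Disagreement between the Models

Write $[f]_\ell^2=\theta\|f\|_\rho^2+\tau_\ell\|f\|_\ell^2$. Assumption 3.4 gives $f(x)^2\le\Lambda[f]_\ell^2$ for $0\le\ell\le L$. Put $\bar N=C_s\tau_0^{-s}\ge1$.

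Let $\mathcal E_Z$ be the event that, for all $\ell\ge1$, $f\in\mathbb H_\ell$ and $g\in\mathbb H_0$,
$$\big|\|f-g\|_Z^2-\|f-g\|_\nu^2\big|\le\tfrac12\big(\|f-g\|_\nu^2+[f]_\ell^2+[g]_0^2\big), \tag{5}$$
and that
$$\operatorname{tr}\big(T_{0,Z}(T_{0,\nu}+\tau_0)^{-1}\big)\le2\bar N. \tag{6}$$

For (5), give $\mathbb H_\ell\times\mathbb H_0$ the squared norm in parentheses on its right side. The functional $(f,g)\mapsto f(z)-g(z)$ has squared norm at most $2\Lambda$. Apply Lemma A.5 to the associated rank-one operators with $t=\frac12$.

For (6), apply Lemma A.5 with $t=1$ to the scalars $\|(T_{0,\nu}+\tau_0)^{-1/2}k_0(\cdot,z)\|_0^2/\bar N$. Their mean is at most one, and they are at most $\Lambda$ because $\theta B\le1$. A union bound and (2) give $\mathbb P(\mathcal E_Z)\ge1-1/n$ for large $C_0$.

**Lemma A.3.** *On $\mathcal E_Z$, for all $\ell\ge1$, $v\in\mathbb R^{n_0}$ and $g\in\mathbb H_0$,*
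$$T_{\ell,\nu}\preceq4(T_{\ell,Z}+\tau_\ell),\qquad T_{\ell,\rho}+\tau_\ell\preceq5B(T_{\ell,Z}+\tau_\ell),\qquad \|\mathcal R_\ell v\|_\nu\le2\|v\|, \tag{7}$$
$$\Delta(g):=\sum_\ell\|\mathcal R_\ell Sg-g\|_\nu^2\le\frac6a\|g\|_*^2, \tag{8}$$
$$\int w\,d\rho\le48BC_sV. \tag{9}$$

*Proof.* By (5), $\|f-g\|_\nu^2\le2\|f-g\|_Z^2+[f]_\ell^2+[g]_0^2$. Insert $\|f\|_\rho^2\le2\|g\|_\rho^2+2B\|f-g\|_\nu^2$ and use $2\theta B\le\frac12$. This gives
$$\|f-g\|_\nu^2\le4\big(\|f-g\|_Z^2+\tau_\ell\|f\|_\ell^2\big)+6\theta\big(\|g\|_\rho^2+\lambda\|g\|_0^2\big).$$
Taking $g=0$ and using (1) proves (7). Taking $f=\mathcal R_\ell Sg$, using (1), and summing over $\ell$ proves (8).

The integral $\int w\,d\nu$ is the trace of the quadratic form $\Delta$ relative to $\|\cdot\|_*$. Let $U$ be the spectral subspace of $T_{0,\nu}$ for $[0,\tau_0)$. By Assumption 3.2, its codimension is at most $2\bar N$. By (8), its $*$-orthogonal complement contributes at most $12\bar N/a$ to the trace.

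On $U$ we have
$$\|g\|_*^2\ge\lambda\|g\|_0^2\ge\frac1{2\theta}\big(\|g\|_\nu^2+\tau_0\|g\|_0^2\big).$$
Also $\Delta(g)\le L(8\|g\|_Z^2+2\|g\|_\nu^2)$ by (7). Relative to the squared norm $\|g\|_\nu^2+\tau_0\|g\|_0^2$, the forms $\|g\|_Z^2$ and $\|g\|_\nu^2$ have traces at most $2\bar N$ and $\bar N$. Thus $U$ contributes at most $2\theta L\cdot18\bar N=36\bar N/a$. Since $\bar N/a=C_sV$ and $\rho\le B\nu$, (9) follows. ∎

#### A.3.3 Curvature for All Splits

**Lemma A.4.** *Fix $Z$ in $\mathcal E_Z$. With probability at least $1-1/n$ over $X$, simultaneously for all splits and all $g\in\mathbb H_0$,*
$$\|g\|_{\mathcal J}^2\ge\tfrac14\|g\|_*^2,\qquad \|g\|_{\mathcal J}^2\ge\mu\|Sg\|^2,\qquad \eta F\preceq I .$$

*Proof.* Let $\Lambda'=(1+384BC_sV)/\lambda$, and let $\chi$ be the indicator of $\{w\le\Lambda'\}$. By (9), $\rho(\chi=0)\le\lambda/8$. Hence (4) gives
$$\int\chi g^2\,d\rho\ge\|g\|_\rho^2-\tfrac18\|g\|_*^2.$$

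The operators $\chi\,\phi\otimes\phi$ and $\chi\sum_\ell\psi_\ell\otimes\psi_\ell$ do not involve the split, and both have trace at most $\Lambda'$. The first has mean at most $I$. By (8), the second has mean at most $(6B/a)I\preceq I/16$. Apply Lemma A.5 with $t=1/16$. By (2), with probability at least $1-1/(2n)$, for all $g$,
$$\frac1n\sum_j\chi(x_j)g(x_j)^2\ge\|g\|_\rho^2-\tfrac3{16}\|g\|_*^2,$$
$$\frac1n\sum_j\chi(x_j)\sum_\ell(\mathcal R_\ell Sg-g)(x_j)^2\le\tfrac18\|g\|_*^2 .$$
Whichever party owns $x_j$, the inequality $(p+q)^2\ge p^2/2-q^2$ gives
$$(\mathcal R_{\ell_j}Sg)(x_j)^2\ge\chi(x_j)\Big[\tfrac12g(x_j)^2-\sum_\ell(\mathcal R_\ell Sg-g)(x_j)^2\Big].$$
Thus $\langle Sg,QSg\rangle\ge\frac12\|g\|_\rho^2-\frac7{32}\|g\|_*^2$. Adding the two penalty terms proves the first claim.

We always have $\|g\|_{\mathcal J}^2\ge\lambda\|g\|_0^2\ge\lambda\|Sg\|^2$. If $b>0$, then (5) with $f=0$ gives
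$$\|Sg\|^2\le\tfrac32\|g\|_\nu^2+\tfrac12[g]_0^2\le\tfrac2b\|g\|_*^2\le\tfrac8b\|g\|_{\mathcal J}^2.$$
This proves the second claim.

Finally, apply Lemma A.5 with $t=1+n_0/n$ to point evaluations on $\mathbb H_\ell$, equipped with the squared norm $\|f\|_\rho^2+\tau_\ell\|f\|_\ell^2$. The failure probability is at most $16\Lambda e^{-3n_0/(8\Lambda)}$. So, with probability at least $1-1/(2n)$, for all $\ell$ and $f\in\mathbb H_\ell$,
$$\|f\|_X^2\le\gamma^{-1}\big(\|f\|_\rho^2+\tau_\ell\|f\|_\ell^2\big).$$
By (7) and (1), $\langle v,Qv\rangle\le\sum_\ell\|\mathcal R_\ell v\|_X^2\le5BL\gamma^{-1}\|v\|^2$. Therefore $\eta\|F\|\le5B/a+\gamma\le1$. ∎

Let $\mathcal E$ be the event on which $\mathcal E_Z$ and the conclusions of Lemma A.4 hold. Its probability is at least $1-2/n$. We work on $\mathcal E$ below.

#### A.3.4 Statistical Error

Fix arbitrary deterministic $p_\ell\in\mathbb H_\ell$, and put
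$$q_\ell=f^*-p_\ell,\qquad \kappa_\ell=\tau_\ell\|(T_{\ell,\rho}+\tau_\ell)^{-1/2}p_\ell\|_\ell,\qquad \varepsilon_\ell=\kappa_\ell+\|q_\ell\|_Z+\|q_\ell\|_\nu .$$
By Minkowski's inequality,
$$\mathbb E\Big(\sum_\ell\varepsilon_\ell\Big)^2\le4\Big(\sum_\ell(\kappa_\ell+\|q_\ell\|_\nu)\Big)^2. \tag{10}$$
The error made in distilling the true function is
$$d_\ell:=\mathcal R_\ell Sf^*-f^*=-\tau_\ell(T_{\ell,Z}+\tau_\ell)^{-1}p_\ell+\mathcal R_\ell Sq_\ell-q_\ell .$$
By (7),
$$\|d_\ell\|_\nu\le2\sqrt{5B}\,\kappa_\ell+2\|q_\ell\|_Z+\|q_\ell\|_\nu\le5\sqrt B\,\varepsilon_\ell. \tag{11}$$

Let $e=\hat g-f^*$. Testing the normal equation against $e$ gives
$$\|e\|_{\mathcal J}^2=\frac1n\sum_j\xi_j(\mathcal R_{\ell_j}Se)(x_j)-\frac1n\sum_jd_{\ell_j}(x_j)(\mathcal R_{\ell_j}Se)(x_j)-a\langle Sf^*,MSe\rangle-\lambda\langle f^*,e\rangle_0. \tag{12}$$
We bound the four terms in order.

**First term.** It equals $\langle\Xi_1+\Xi_2,e\rangle_*$, where
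$$\Xi_1=\frac1n\sum_j\xi_j\phi(x_j),\qquad \Xi_2=\frac1n\sum_j\xi_j\psi_{\ell_j}(x_j).$$
The vector $\Xi_1$ does not involve the split, and (4) gives $\mathbb E[\|\Xi_1\|_*^2\mid Z]\le\sigma^2BC_s\lambda^{-s}/n$.

For an input-driven split, the summands of $\Xi_2$ are conditionally independent and centered. Hence (9) gives $\mathbb E[\|\Xi_2\|_*^2\mid Z]\le48\sigma^2BC_sV/n$ on $\mathcal E_Z$. For an arbitrary split, $\|\Xi_2\|_*^2\le n^{-1}\sum_j\xi_j^2w(x_j)$, which gives the same bound without the factor $1/n$.

**Second term.** Its absolute value is at most $Y\|e\|_{\mathcal J}$, where $Y^2=\sum_\ell\|d_\ell\|_X^2$. By (11), $\mathbb E[Y^2\mid Z]\le25B^2\sum_\ell\varepsilon_\ell^2$ on $\mathcal E_Z$.

**Third term.** Let $h=\mathcal R_\ell Se$. By (8), $\|h\|_\rho\le\frac54\|e\|_*$. By (1), both $\tau_\ell\|h\|_\ell^2$ and $\|M_\ell Se\|^2$ are at most $\langle Se,M_\ell Se\rangle\le\|e\|_*^2/a$. The last identity in (1) now gives
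$$|\langle Sf^*,M_\ell Se\rangle|\le\kappa_\ell\big(\|h\|_\rho^2+\tau_\ell\|h\|_\ell^2\big)^{1/2}+\|q_\ell\|_Z\|M_\ell Se\|\le2\varepsilon_\ell\|e\|_* .$$

**Fourth term.** By the source condition,
$$\lambda|\langle f^*,e\rangle_0|\le\lambda\|(T_{0,\rho}+\lambda)^{-1/2}f^*\|_0\,\|e\|_*\le R\lambda^r\|e\|_* .$$

Since $\|e\|_*\le2\|e\|_{\mathcal J}$, equation (12) yields
$$\|e\|_*\le4\Big(\|\Xi_1\|_*+\|\Xi_2\|_*+2a\sum_\ell\varepsilon_\ell+R\lambda^r\Big)+2Y. \tag{13}$$

#### A.3.5 Optimization Error

Let $G=I-\eta F$, so that $0\preceq G\preceq I$, and write $\|v\|_G^2=\langle v,Gv\rangle$. Put $\delta_t=u_t-S\hat g$ and $h=g_{t+1}-\hat g$, so that $Sh=\delta_{t+1}$. Subtracting the fixed-point equation from (3) and testing against $h$ gives
$$\|\delta_{t+1}\|^2+\eta\lambda\|h\|_0^2=\langle\delta_{t+1},G\delta_t\rangle\le\|\delta_{t+1}\|_G\|\delta_t\|_G .$$
In particular, $\|\delta_{t+1}\|\le\|\delta_t\|_G$.

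The left side also equals $\|\delta_{t+1}\|_G^2+\eta\|h\|_{\mathcal J}^2$. By Lemma A.4, this is at least $(1+\eta\mu)\|\delta_{t+1}\|_G^2$. Therefore, by (2),
$$\|\delta_T\|\le(1+\eta\mu)^{-(T-1)}\|S\hat g\|\le(Ln)^{-1/2}\|\hat g\|_0 .$$
Condition (2) implies $\lambda\ge1/n$, so $\|\hat g\|_0\le R+\sqrt n\|e\|_*$. Thus
$$L\|\delta_T\|^2\le2R^2/n+2\|e\|_*^2. \tag{14}$$

#### A.3.6 Conclusion

Write $\mathcal R_\ell u_T-f^*=e+h_\ell$, where $h_\ell=(\mathcal R_\ell Se-e)+d_\ell+\mathcal R_\ell\delta_T$. By (7), (8), (11) and (14),
$$\sum_\ell\|h_\ell\|_\nu^2\le C\Big(\|e\|_*^2+\sum_\ell\varepsilon_\ell^2+\frac1n\Big).$$
Clipping increases neither the pointwise errors nor the spread. So, on $\mathcal E$,
$$\operatorname{Err}\le2\|e\|_*^2+(2B+4)\sum_\ell\|h_\ell\|_\nu^2 .$$
Off $\mathcal E$, we have $\operatorname{Err}\le8R^2$. Take expectations using (13), the moment bounds above and (10). Then take the infimum over the $p_\ell$. This proves Theorem A.2. ∎

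To deduce Theorem 3.6, choose a large constant $C_1$ and set
$$a=C_1(L\log n)^{\frac1{1-s}},\qquad \zeta=\frac{C_0A^2aL\Gamma}{n_0},$$
$$\tau_\ell=\theta\zeta^{1/\alpha_\ell}\quad(\ell\ge1),\qquad \lambda=\max\big\{n^{-\frac1{2r+s}},\ \zeta^{1/\alpha_0}\big\}.$$
If $\zeta>1$, or if $n$ is below a constant, the claimed bound holds trivially with $T=0$.

Otherwise the first condition in (2) holds by construction. Since $r\ge\frac12$, we have $n\lambda\ge\lambda^{-s}$ and $n\lambda\ge n^{s/(1+s)}$. Also $V\le C_1^{s-1}\lambda^{-s}/\log n$. The second condition in (2) therefore holds for large $C_1$ and $n$. Let $T$ be the least integer satisfying the third.

Theorem A.2 and Assumption 3.3 give
$$(\mathbb E\operatorname{Err})^{1/2}\le C\big(n^{-\frac r{2r+s}}+aL\zeta^\omega\big).$$
Both claims follow with $c=1+(1+\omega)(2-s)/(1-s)$. ∎

### A.4 Proof of Corollary 3.7

We may assume that $n$ exceeds a constant. Apply Theorem A.2 with $A=\alpha_\ell=1$ and
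$$\lambda=n^{-\frac1{2r+s}},\qquad a=96B(Ln)^{\frac1{1-s}},\qquad \tau_\ell=C_0\Gamma/n_0\quad(\ell\ge1).$$
Then $V\le\lambda^{-s}/n=\lambda^{2r}\le1$. The first two conditions in (2) hold once $C_0\Gamma/n_0\le\theta\lambda$, and we choose $T$ to satisfy the third. By the closure hypothesis,
$$\beta_\ell(\tau)\le\inf_p\big\{\|f^*-p\|_\nu+\sqrt\tau\|p\|_\ell\big\}\to0\qquad(\tau\to0).$$
Hence $a\sum_\ell\beta_\ell(\tau_\ell)\le\lambda^r$ for large $n_0$. Under Assumption 3.3, both requirements on $n_0$ are polynomial in $n$ and $L$. ∎

### A.5 Proof of Theorem 3.8

Let $\rho=\nu$ be uniform on $\{1,\dots,N\}$, and consider
$$k_\ell(x,x')=N^{1-1/s_\ell}\,\mathbf 1\{x=x'\}. \tag{15}$$
Then $T_{\ell,\rho}=N^{-1/s_\ell}I$ and $\|f\|_\ell^2=N^{1/s_\ell}\|f\|_\rho^2$. The capacity condition holds with constant one, because $y/(1+y)\le y^{s_\ell}$ for $y\ge0$. The embedding condition holds with constant one, because $\|f\|_\infty^2\le N\|f\|_\rho^2$. For $\chi\in\{\pm1\}^N$, the target $h\chi$ satisfies the source condition whenever $0\le h\le RN^{-r_\ell/s_\ell}$.

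It suffices to prove the two terms separately.

**The term in $n$.** Use (15) for every $\ell$, and let $(r,s)$ maximize $r_\ell/s_\ell$. Take Gaussian noise of variance $\sigma^2$, a uniformly random $\chi$, and
$$N=\lceil n^{s/(2r+s)}\rceil,\qquad h=\min\{R,\sigma/2\}N^{-r/s}.$$
Flipping one sign changes the law of the pooled data by a Kullback–Leibler divergence of $2nh^2/(N\sigma^2)\le\frac12$. By Pinsker's inequality, every estimator gets each sign wrong with probability at least $\frac14$. Its mean squared error is therefore at least $h^2/4$.

**The term in $n_0$.** Let $\ell$ minimize $r_\ell/s_\ell$. Take $N=4(n_0+1)$, a sign vector $\chi$ with equally many signs of each kind, and $f^*=h\chi$ with $h=RN^{-r_\ell/s_\ell}$. Use (15) for this $\ell$. Let every other kernel be $\chi(x)\chi(x')$, which satisfies all three conditions for any exponents.

Give one party with kernel $k_\ell$ only the first data point. Its prediction is a constant $y$ outside a set of at most $N/4$ inputs. At least $N/4$ inputs of each sign lie outside this set. Its squared error is thus at least
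$$\tfrac14\big[(y-h)^2+(y+h)^2\big]\ge h^2/2 .\qquad∎$$

### A.6 Proof of Proposition 3.9

For a candidate $\mathbf f$, let $P=\max_\ell|f_\ell-f^*|$, $p=\min_\ell|f_\ell-f^*|$ and $e_j=(f_{\ell_j}-f^*)(x_j)$. Then
$$p(x_j)\le|e_j|\le P(x_j),\qquad P\le p+\operatorname{sp}\mathbf f.$$
Put $\epsilon=C\log(2J/\delta)/n$. With probability at least $1-\delta$, the following hold for all candidates.

- By Bernstein's inequality, the empirical and population means of each of $P^2$, $p^2$ and $(\operatorname{sp}\mathbf f)^2$ bound one another up to a factor $2$ and an additive $\epsilon$.
- By the conditional sub-Gaussian bound, $|\frac2n\sum_j\xi_je_j|\le\frac1{2n}\sum_je_j^2+\epsilon$.

The criterion minus $n^{-1}\sum_j\xi_j^2$ is then at most $3\operatorname{Err}(\mathbf f)+C\epsilon$. It is also at least
$$\tfrac14\|p\|_\rho^2+\tfrac12\|\operatorname{sp}\mathbf f\|_\nu^2-C\epsilon\ge\frac{\operatorname{Err}(\mathbf f)}{8B}-C\epsilon .$$
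Compare the selected candidate with the best one, and integrate over $\delta$. ∎

### A.7 A Useful Lemma

**Lemma A.5.** *Let $W_1,\dots,W_N$ be i.i.d. positive operators on a separable Hilbert space, with $\operatorname{tr}W_1\le\Lambda$ almost surely, $\Lambda\ge1$ and $\mathbb EW_1\preceq I$. For $t>0$,*
$$\mathbb P\Big(\Big\|\frac1N\sum_jW_j-\mathbb EW_1\Big\|>t\Big)\le16\Lambda\exp\Big(-\frac{Nt^2}{2\Lambda(1+t/3)}\Big).$$

*Proof.* We use the intrinsic-dimension Bernstein inequality [19, Theorem 7.7.1]. Let $Y$ be a sum of independent centered Hermitian matrices of norm at most $\Lambda$. If $\mathbb EY^2\preceq\Sigma$ and $v=\|\Sigma\|$, then
$$\mathbb P(\lambda_{\max}(Y)\ge y)\le\frac{4\operatorname{tr}\Sigma}v\exp\Big(-\frac{y^2}{2(v+\Lambda y/3)}\Big)\qquad\text{for }y\ge\sqrt v+\Lambda/3.$$
For smaller $y>0$, the right side exceeds one.

For $Y=\sum_j(W_j-\mathbb EW_j)$, we have $\mathbb EY^2\preceq N\Lambda\,\mathbb EW_1$. Obtain $\Sigma$ by raising the top eigenvalue of this upper bound to $v=N\Lambda$. Then $\operatorname{tr}\Sigma/v\le2\Lambda$. Apply the inequality to $\pm Y$ with $y=Nt$. In infinite dimension, apply it to increasing finite-dimensional compressions and pass to the limit. ∎

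## Appendix B: Limitations and Future Works

**Number of distinct kernels.** The statistical term in Theorem 3.6 does not depend on $L$. The public sample size and the number of rounds depend on it polynomially, and we do not claim that these powers are optimal. We also have no matching lower bound on $n_0$ for label-dependent splits.

**Neural networks.** The kernels are fixed independently of the samples. Theorem A.2 applies to networks with frozen features, whose approximation errors then appear through $\beta_\ell$. Feature learning is not covered, and we report no experiments.

**Privacy.** DCL-HK transmits the same type of message as FedMD. We make no formal privacy claim about these messages.
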